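# A condition-free radius of superlinear convergence for elastic SQP under a random linear perturbation of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential Quadratic Programming (SQP) often converges rapidly on problems that satisfy no constraint qualification, such as Mathematical Programs with Equilibrium Constraints (MPECs). We show that, once a small random linear term is added to the objective, there is a guaranteed radius of superlinear convergence that does not depend on how degenerate the constraints are.

For polynomial data, the following holds with probability at least $1-\epsilon$. From every point of a given bounded region whose KKT residual is below a threshold $r$, the elastic QP subproblems have short stationary points. Taking these as steps gives convergence of R-order at least $\sqrt2$ to a stationary point of the $\ell_1$ penalty function. The number $\log(1/r)$ is polynomial in the dimensions. It is logarithmic in the degree, in $1/\epsilon$, in the inverse size of the perturbation, and in an upper bound on the region, the derivatives and the penalty parameter. No constraint qualification, strict complementarity or second order condition is assumed.

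A uniform radius also exists for sufficiently smooth data, for any order below $\sqrt2$. Examples show that the order $\sqrt2$ is attained and that the radius can be exponentially small in the dimension.

**Keywords:** SQP, elastic mode, MPEC, degeneracy, smoothed analysis, semialgebraic geometry.

**AMS-MSC:** 90C30, 90C33, 90C55, 65K10, 14P10.

## 1 Introduction

We study nonlinear programs (NLPs) of the form

$$\text{minimize}\quad f(z)-v^Tz\qquad\text{subject to}\quad c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge 0,\tag{1.1}$$

with $n\ge1$ variables and $m\ge1$ constraints. The vector $v$ is a small perturbation of the objective. The constraints are never perturbed. An MPEC, with the condition $0\le G(z)\perp H(z)\ge0$, takes the form (1.1) when that condition is written as

$$G(z)\ge0,\qquad H(z)\ge0,\qquad -G(z)^TH(z)\ge0 .\tag{1.2}$$

The Mangasarian–Fromovitz constraint qualification then fails at every feasible point, and the classical theory of SQP [6, 20] does not apply.

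Fletcher, Leyffer, Ralph and Scholtes [12] explained why SQP can nevertheless converge quadratically on MPECs. They use slack variables and assume an MPEC version of linear independence, strong stationarity, a second order condition and a form of strict complementarity. They also need a QP solver that selects an independent basis, and either a complementary iterate or consistent QPs. One of their examples leads them to recommend an elastic mode when the multipliers become large. They close by asking for weaker assumptions, and by observing that *near* degeneracy should also affect the method. This paper addresses both points.

Later work weakens the assumptions in several directions. Anitescu [2] analyses the elastic mode on MPECs, and Nurkanović [17] keeps the complementarity constraints in the subproblem. Stabilized SQP [10, 14, 23, 24] dispenses with constraint qualifications, at the price of a second order condition. In these results the neighbourhood of convergence depends on a condition number of the particular problem, such as an error bound constant or the norm of an inverse KKT matrix. The analyses give no lower bound for its size over all problems with bounded data.

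A second line of work shows that regularity is generic. Spingarn and Rockafellar [22], and Drusvyatskiy, Ioffe and Lewis [8] in their composite results, perturb both the objective and the constraints. For an MPEC in the form (1.2) this destroys the structure. Perturbing only the objective gives generic regularity of an abstract semialgebraic function or set [5, 8], but those results give no radius of convergence for SQP. The smoothed analysis of Dunagan, Spielman and Teng [9] is quantitative. It concerns linear programs, and it obtains good conditioning by perturbing the constraints.

Our main result is Theorem 5.1. Let $f$ and $c$ be polynomials of degree at most $D$, and let $v$ be uniform on a cube of side $\sigma\le1$. Let $L$ bound the region of interest, the first three derivatives on it, and the penalty parameter. Put

$$\kappa=\Big(\frac{KL}{\sigma\epsilon}\Big)^{a},\qquad K=\big((n+m)D\big)^{(n+m)^5},\tag{1.3}$$

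where $a$ is an absolute constant. With probability at least $1-\epsilon$, the following holds for *every* starting point well inside the region whose KKT residual is at most $\kappa^{-5}$. The elastic QPs have short stationary points, and taking them as steps gives

$$\|z^{(k)}-z^*\|\le\kappa^{-2^{\lfloor k/2\rfloor}},$$

where $z^*$ is a stationary point of the penalty function. Thus a residual with polynomially many zero digits is enough to start superlinear convergence, however dependent or nearly dependent the constraints are. This is an estimate from data at one point, in the spirit of Smale [21], in which no inverse Jacobian appears. We know of no earlier radius for SQP with this property.

The theorem concerns the perturbed problem, although exponentially small perturbations suffice. Its limit point need not be feasible unless the penalty parameter is adequate. It does not contain the results of [12], which give order two for an individual objective under stronger assumptions. In our generality the order $\sqrt2$ is sharp.

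The proof identifies no active set. It selects a worst configuration of approximate KKT points as a semialgebraic function of $v$, and differentiates with respect to $v$. Differentiation of definable selections is familiar from stratification theory [15], and our extension to smooth data follows the approximation method of Yomdin [25]. The appearance of a two-step rate when only the reduced Hessian is accurate goes back to Powell [18]. Andreani, Haeser, da Rosa and Silveira [1] derive multiplier independence of the reduced Hessian from rank conditions. We obtain an approximate form of it with no such conditions.

Section 2 illustrates the difficulty and the idea, and Section 3 reviews the method. Section 4 proves a sensitivity theorem, from which Section 5 derives local convergence. Section 6 treats MPECs, iteration bounds and nonpolynomial data. Section 7 examines the assumptions through examples.

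We write $A(z)$ for the matrix with columns $\nabla c_i(z)$, and

$$\mathcal L(z,\lambda)=f(z)-v^Tz-\lambda^Tc(z),\qquad W(z,\lambda)=\nabla^2_{zz}\mathcal L(z,\lambda).$$

Unmarked norms are Euclidean for vectors and Frobenius for matrices.

## 2 Two illustrations

### 2.1 Perturbing the objective does not remove degeneracy

For $\tau\ge0$, consider

$$\text{minimize}\quad \tfrac12(z_1-1)^2-z_2-v^Tz\qquad\text{subject to}\quad z_1\ge0,\quad z_2\ge0,\quad z_1z_2\le\tau .$$

For small $v$ and $\tau$ there is a local minimizer near $(1,0)$. If $\tau=0$, its multipliers form a ray, whatever the value of $v$.

If $\tau>0$, the active gradients are independent, but the bound $z_2\ge0$ is inactive by only about $\tau$. The linearized constraints at a point with $z_1>0$ imply $z_2d_1\le\tau$. This inequality cuts off the step to the solution from some points at a distance of order $\sqrt\tau$.

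So the problem is degenerate or nearly degenerate for all small $v$, and we cannot hope to show that it is well conditioned with high probability. The radius in Theorem 5.1 is nevertheless independent of $\tau$.

### 2.2 The matrix behind the proof

At a solution that is regular in the classical sense, let the columns of $U$ span the null space of the active gradients. The derivative of the solution with respect to $v$ is

$$Z=U(U^TWU)^{-1}U^T,\qquad\text{and}\qquad ZWZ=Z.$$

To first order, an error $y$ in the gradient of the Lagrangian moves the solution by $Zy$. The identity $ZWZ=Z$ says that $W$ has the right curvature along all such displacements.

Neither statement mentions an active set or a unique multiplier. We shall prove approximate versions of both for arbitrary constraints, with one matrix $Z$ serving several approximate solutions whose multipliers may be far apart.

## 3 Review of the elastic SQP method

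Fix a penalty parameter $\pi\in(0,\infty]$, and define

$$\Lambda=\{\lambda\in\mathbb R^m:\|\lambda\|_\infty\le\pi,\ \lambda_{\mathcal I}\ge0\},\qquad \phi(r)=\sup_{\lambda\in\Lambda}(-\lambda^Tr),$$

$$F(z)=f(z)-v^Tz+\phi(c(z)).$$

For finite $\pi$, $F$ is the $\ell_1$ penalty function of (1.1). For $\pi=\infty$, minimizing $F$ is the problem (1.1) itself.

Let $\Lambda(r)$ be the set of minimizers of $\lambda^Tr$ over $\Lambda$. If $\lambda\in\Lambda(r)$, then $\lambda_i$ is at its lower bound when $r_i>0$ and at its upper bound when $r_i<0$. Moreover,

$$(\lambda-\lambda')^T(r-r')\le0\qquad\text{for }\lambda\in\Lambda(r),\ \lambda'\in\Lambda(r').\tag{3.1}$$

A point $z$ is *stationary* if $\nabla_z\mathcal L(z,\lambda)=0$ for some $\lambda\in\Lambda(c(z))$. A feasible stationary point is a KKT point of (1.1). Conversely, a KKT point with a multiplier in $\Lambda$ is stationary. We measure stationarity by the usual residual

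$$\rho(z,\lambda)=\|\nabla_z\mathcal L(z,\lambda)\|+\|\lambda-P_\Lambda(\lambda-c(z))\|,$$

where $P_\Lambda$ is the projection onto $\Lambda$.

At $(z,\lambda)$ the method considers the subproblem

$$QP(z,\lambda)\qquad \underset{d}{\text{minimize}}\quad(\nabla f(z)-v)^Td+\tfrac12d^TW(z,\lambda)d+\phi\big(c(z)+A(z)^Td\big).$$

For $\pi=\infty$ this is *plain* SQP. For finite $\pi$ it is the S$\ell_1$QP subproblem [11], or *elastic mode* [13]. A plain step whose multiplier lies in the smaller set $\Lambda$ is also an elastic step.

An *iteration with errors* $(e,e')$ leads from $(z,\lambda)$ to $(z^+,\lambda^+)$, where $z^+=z+d$ and

$$\nabla_z\mathcal L(z,\lambda^+)+W(z,\lambda)d=e,\qquad \lambda^+\in\Lambda\big(c(z)+A(z)^Td+e'\big).\tag{3.2}$$

The iteration is *exact* if both errors vanish, that is, if $d$ is a stationary point of the QP with multiplier $\lambda^+$.

**Assumptions 3.1**

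**[A1]** The functions $f$ and $c_i$ are polynomials of degree at most $D$, where $D\ge2$.

**[A2]** The set $\Omega$ is a closed ball contained in $\{\|z\|\le L\}$, where $L\ge2$. On $\Omega$, the partial derivatives of $f$ and $c_i$ of orders one to three are at most $L$ in absolute value.

**[A3]** The vector $v$ is drawn uniformly from $[0,\sigma]^n$, with $0<\sigma\le1$, after $f$, $c$, $\Omega$ and $\pi$ have been fixed.

Throughout, $0<\epsilon<1$. Unless stated otherwise, $O(t)$ denotes a quantity of norm at most $(nmL)^Ct$, with $C$ an absolute constant. We put $\ell=n(1+L+mL^2)$. For $z\in\Omega$ and $\|\lambda\|_\infty\le L$, the number $\ell$ bounds $1+\|W\|$, $1+\|A\|$ and $\|\nabla_z\mathcal L\|$.

## 4 Sensitivity without a constraint qualification

This section makes the statements of Section 2.2 precise.

**Definition 4.1** An *approximate point* is a triple $p=(z,\lambda,u)$ with $z\in\Omega$, $\|\lambda\|_\infty\le L$ and $\lambda\in\Lambda(c(z)+u)$. We associate with it $y=\nabla_z\mathcal L(z,\lambda)$ and $W=W(z,\lambda)$.

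Four approximate points $p_0,\dots,p_3$, not necessarily distinct, form a *$\delta$-cluster* if

$$\|z_j-z_0\|\le\delta,\qquad\|y_j\|\le\delta,\qquad\|u_j\|\le\delta^2\qquad(j=0,\dots,3).$$

The cluster is *$\beta$-regular* if there is an $n\times n$ matrix $Z$ such that, for all $j$,

$$\|Z\|<\beta,\qquad\|z_j-z_0-Z(y_j-y_0)\|<\beta\delta^2,\qquad\|ZW_jZ-Z\|<\beta\delta .\tag{4.1}$$

Here the subscripts label points, not components. The multipliers in a cluster need not be close to one another.

We use two facts from real algebraic geometry.

**[F1]** (Quantifier elimination [19], [3, Theorem 14.16].) Consider a formula with two free variables and three blocks of quantified variables, of sizes $k_1,k_2,k_3$. Suppose it involves at most $s\ge2$ real polynomials of degree at most $b\ge2$. Then it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(sb)^{Ck_1k_2k_3}$, with $C$ absolute. The bound does not depend on the coefficients.

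**[F2]** (See [4].) A semialgebraic function on $V\subset\mathbb R^n$ is $C^1$ and has locally constant sign on an open set $V^\circ\subset V$, where $V\setminus V^\circ$ has measure zero.

The first lemma is a relative of Cartan's estimate for polynomials. It bounds a derivative by the *value* of the function, which allows us to treat all scales at once.

**Lemma 4.1** *Let $g$ be a real function on a subset of $[0,\sigma]$. Suppose that its graph is defined by a quantifier-free formula with at most $N$ polynomials of degree at most $N$. For $0<\eta<1$, put $\theta=1248N^{12}/(\sigma\eta^2)$. Then $|g'|\le\theta|g|$ on the domain of $g$, outside a set of measure at most $\eta\sigma$.*

**Proof.** The graph has empty interior, so the product of the nonzero polynomials in the formula vanishes on it. Write this product as $P(t,\gamma)=\sum_j a_j(t)\gamma^j$. Its degree is at most $M=N^2$.

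Divide $[0,\sigma]$ into $q=\lceil12M^2/\eta\rceil$ intervals of equal length $h$. Discard each interval whose distance from the real part of a complex root of some nonzero $a_j$ is less than $h$. At most $3M(M+1)\le6M^2$ intervals are discarded, and their total length is at most $\eta\sigma/2$.

Let $I$ be a remaining interval. On $I$, the distance to each root varies by a factor of at most $2$. Hence each nonzero $|a_j|$ varies by a factor of at most $2^M$.

Suppose that $t\in I$ and $g(t)\ne0$. The terms $a_j(t)g(t)^j$ sum to zero, so the two largest in modulus have a ratio between $1$ and $M$. If their indices are $i$ and $j$, then $\log|g(t)|$ lies within $2M\log2+\log M\le3M$ of a number that depends only on $I$, $i$ and $j$. The set of values of $\log|g|$ on $I$ therefore has measure at most $6M(M+1)^2\le24M^3$.

With finitely many exceptions, each value is taken at most $2M$ times, since $P(\cdot,\gamma)$ is a nonzero polynomial for all but finitely many $\gamma$. The change of variables formula gives

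$$\int_{I\cap\{g\ne0\}}|g'/g|\,dt\le48M^4 .$$

By Markov's inequality, the points of the remaining intervals at which $g\ne0$ and $|g'|>\theta|g|$ have measure at most $48M^4q/\theta\le\eta\sigma/2$. Finally, $g'=0$ almost everywhere on $\{g=0\}$. □

**Proposition 4.1** *Let* **[A1]** *to* **[A3]** *hold. There is a number $\beta$ with $1<\beta\le(KL/(\sigma\epsilon))^{a_0}$, where $a_0$ is absolute, such that the following hold with probability at least $1-\epsilon$.*

1. *For every $\delta>0$, every $\delta$-cluster is $\beta$-regular.*
2. *If in addition $\pi\le L$, $y_0=0$, $u_0=0$ and $z_0$ is a local minimizer of $F$, then $Z$ can be chosen symmetric and positive semidefinite.*

**Proof.** For $\delta>1$ we may take $Z=0$. For $\delta\le1$ we show that each part fails with probability at most $\epsilon/2$. The value of $\beta$ is fixed in Step 3.

*Step 1: selecting a bad cluster.* Fix $\delta_0\in(0,1)$. Let $S_v$ be the set of vectors $s=(\delta,p_0,\dots,p_3)$ that describe a $\delta$-cluster which is not $\beta$-regular, with $\delta_0\le\delta\le1$. This set is compact, because the inequalities in (4.1) are strict. Let $V$ be the set of $v\in[0,\sigma]^n$ for which $S_v\neq\emptyset$.

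The sets $V$ increase as $\delta_0\downarrow0$. For part 1 it therefore suffices to show that each has probability at most $\epsilon/2$. Suppose that one does not.

For $v\in V$, let $s(v)$ be the lexicographically least element of $S_v$. Regard its entries as functions of $v$, and put

$$r_j=c(z_j)+u_j,\qquad\psi_j=f(z_j)-v^Tz_j-\lambda_j^Tr_j .$$

We call the components of

$$z_0,\qquad z_j-z_0,\qquad\lambda_j,\qquad y_j,\qquad u_j,\qquad\psi_j-\psi_0$$

the *tracked functions*. Their number $J$ is at most a constant times $n+m$, and each is a polynomial in $(v,s(v))$.

Restrict a tracked function $g$ to a line parallel to a coordinate axis. Its graph is defined by the following statement: there is $s\in S_v$ at which $g$ has the given value, and every $s'$ either lies outside $S_v$ or is lexicographically at least $s$. Membership of $S_v$ involves one universal quantifier, over $Z$. The statement therefore has the prefix $\exists s\,\forall(Z,s')\,\exists Z'$.

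Up to constant factors, the blocks have sizes at most $n+m$, $(n+m)^2$ and $(n+m)^2$, and there are $n+m$ polynomials of degree $D$. By **[F1]**, Lemma 4.1 applies with $N\le K^C$. This bound is independent of the line, of $\delta_0$ and of $\beta$.

Take $\eta=\epsilon/(4nJ)$ and the corresponding $\theta\ge1$. By Fubini's theorem, all partial derivatives of all tracked functions satisfy

$$|\partial g/\partial v_l|\le\theta|g|\tag{4.2}$$

on $V$, outside a set of probability at most $\epsilon/4$. By **[F2]**, we can choose a point $v$ at which (4.2) holds, and near which $s$ is $C^1$ and all components of the $r_j$ have constant sign.

*Step 2: two identities.* A prime now denotes the Jacobian with respect to $v$ at this point. For each component of $r_j$, either it vanishes near $v$ or the corresponding component of $\lambda_j$ is constant near $v$. Hence

$$\lambda_j'^Tr_j=0,\qquad r_j'^T\lambda_j'=0 .\tag{4.3}$$

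Differentiating the definitions of $y_j$ and $r_j$ gives

$$y_j'=W_jz_j'-I-A(z_j)\lambda_j',\qquad r_j'=A(z_j)^Tz_j'+u_j' .$$

Multiply the first equation by $z_j'^T$, and use the second together with (4.3). This yields

$$z_j'^TW_jz_j'=z_j'^T+z_j'^Ty_j'-u_j'^T\lambda_j' .\tag{4.4}$$

Differentiating $\psi_j$, and using (4.3) again, yields

$$\nabla_v\psi_j=-z_j+z_j'^Ty_j-u_j'^T\lambda_j .\tag{4.5}$$

*Step 3: estimates.* Since $\lambda_i\in\Lambda(r_i)$, we have $\psi_i\ge\mathcal L(z_i,\lambda_j)-\lambda_j^Tu_i$. Also $\psi_j=\mathcal L(z_j,\lambda_j)-\lambda_j^Tu_j$. Taylor's theorem gives

$$\psi_i-\psi_j\ge y_j^T(z_i-z_j)+O(\delta^2)=O(\delta^2).$$

Exchanging $i$ and $j$ shows that $\psi_j-\psi_0=O(\delta^2)$.

Put $Z=z_0'^T$. Then (4.2) gives

$$Z,\ \lambda_j'=O(\theta),\qquad z_j'-Z^T,\ y_j'=O(\theta\delta),\qquad u_j',\ \nabla_v(\psi_j-\psi_0)=O(\theta\delta^2).$$

Subtracting (4.5) for the index $0$ from (4.5) for the index $j$, we obtain

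$$z_j-z_0=Z(y_j-y_0)+O(\theta\delta^2).$$

From (4.4) we obtain $ZW_jZ^T=Z+O(\theta^2\delta)$. The left side is symmetric, so $Z-Z^T=O(\theta^2\delta)$. Therefore

$$ZW_jZ=Z+O(\theta^3\delta).$$

Choose $\beta=(nmL)^C\theta^3$, with $C$ large enough that these estimates imply (4.1). Then the selected cluster is $\beta$-regular, which is a contradiction. This $\beta$ satisfies the stated bound, and part 1 follows.

*Step 4: local minimizers.* For part 2, change $S_v$ in two ways. Require that $y_0=0$, $u_0=0$ and that $z_0$ minimize $F$ on the ball of radius $\delta_0$ about $z_0$. Also let $Z$ range only over matrices of the form $BB^T$.

The sets $S_v$ are again compact, and the sets $V$ again increase as $\delta_0\downarrow0$. The minimizing property needs one universal quantifier, over a point of the ball and over upper bounds for its $m$ constraint violations. The form of the prefix and the bound on $N$ are therefore unchanged, up to the constant $C$.

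It remains to show that the matrix $Z$ of Step 3 is symmetric and positive semidefinite. Now $\psi_0=F(z_0)$, and (4.5) reads $\nabla_v\psi_0=-z_0$ near the chosen $v$. Thus $\psi_0$ is $C^2$ with Hessian $-Z$, and $Z$ is symmetric. Let $F$ refer to the chosen $v$. For small $h$,

$$0\le F(z_0(v+h))-F(z_0(v))=\psi_0(v+h)+h^Tz_0(v+h)-\psi_0(v)=\tfrac12h^TZh+o(\|h\|^2).$$

Hence $Z$ is positive semidefinite. □

## 5 Local convergence of SQP methods

The three lemmas of this section are deterministic. They use **[A2]** and three continuous derivatives, but not **[A1]**. In each of them $0<\delta\le1$ and $\beta\ge1$.

Every group of points that we form satisfies the cluster inequalities with $O(\delta)$ and $O(\delta^2)$ on the right. We fix $C_0=O(1)$ so large that all these groups are $C_0\delta$-clusters, repeating a point when there are fewer than four. A second constant $C_1=O(1)$ is then chosen large enough for the estimates below.

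### 5.1 Contraction

**Lemma 5.1** *Consider an iteration (3.2) with $z,z^+\in\Omega$ and $\|\lambda\|_\infty,\|\lambda^+\|_\infty\le L$. It produces an approximate point $(z^+,\lambda^+,u^+)$ with*

$$y^+=(W^+-W)d+e+O(\|d\|^2),\qquad u^+=e'+O(\|d\|^2).\tag{5.1}$$

*If the old and the new point both belong to a $\beta$-regular $C_0\delta$-cluster with matrix $Z$, then*

$$Zy^+=Ze+O(\beta^2\delta^2).\tag{5.2}$$

**Proof.** Put $u^+=c(z)+A(z)^Td+e'-c(z^+)$. Then (5.1) follows from (3.2) and Taylor's theorem.

By (4.1), $d=Z(y^+-y)+O(\beta\delta^2)$ and $Z(W^+-W)Z=O(\beta\delta)$. Hence $Z(W^+-W)d=O(\beta^2\delta^2)$. Multiplying the first equation of (5.1) by $Z$ gives (5.2). □

The term $(W^+-W)d$ is only of first order when the multipliers jump. Equation (5.2) says that it has only a second order effect on the position of the iterate.

**Lemma 5.2** *Suppose that all $C_0\delta$-clusters are $\beta$-regular. Consider three consecutive iterations, with iterates in $\Omega$ and with $\|\lambda^{(j)}\|_\infty\le L$ throughout. If the steps $d^{(k)},d^{(k+1)},d^{(k+2)}$ have length at most $\delta$, and all errors have norm at most $\delta^2$, then*

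$$\|d^{(k+2)}\|\le C_1\beta^2\delta^2 .$$

**Proof.** By (5.1), the iterates numbered $k+1$, $k+2$ and $k+3$ form a $C_0\delta$-cluster. By (5.2), both $Zy^{(k+2)}$ and $Zy^{(k+3)}$ are $O(\beta^2\delta^2)$. By (4.1),

$$d^{(k+2)}=Z\big(y^{(k+3)}-y^{(k+2)}\big)+O(\beta\delta^2),$$

and the result follows. □

### 5.2 Existence of short steps

The QP may be indefinite, so we must show that it has a stationary point near $d=0$. We use Borsuk's theorem in the following form [7, §4]. If a continuous map $T$ from a closed ball centred at the origin of $\mathbb R^n$ into $\mathbb R^n$ has no zero, then

$$(1-t)T(w)=t\,T(-w)$$

for some boundary point $w$ and some $t\in(0,1)$.

**Lemma 5.3** *Let $\pi\le L$ and $C_1\beta^2\delta\le\frac12$, and suppose that all $C_0\delta$-clusters are $\beta$-regular. Let $\bar p=(\bar z,\bar\lambda,\bar u)$ be an approximate point with $\|\bar y\|,\|\bar u\|\le\delta^2$, such that the unit ball about $\bar z$ lies in $\Omega$.*

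*Let $p=(z,\lambda,u)$ be either $\bar p$ or the result of an exact iteration of length at most $\delta$ with multipliers in $\Lambda$. Assume that $\|z-\bar z\|\le\delta/2$. Let $\tilde\lambda\in\Lambda$ satisfy $\|\tilde\lambda-\lambda\|\le\delta$.*

*Then $QP(z,\tilde\lambda)$ has a stationary point with $\|d\|\le\delta$, and every such point satisfies*

$$\|z+d-\bar z\|\le C_1\beta^2\delta^2 .$$

**Proof.** In both cases $y=O(\delta)$ and $u=O(\delta^2)$. For steps $d=O(\delta)$, replacing $W(z,\lambda)$ by $\tilde W=W(z,\tilde\lambda)$ changes the error $e$ by only $O(\delta^2)$.

Let $d$ be a stationary point with $\|d\|\le\delta$. Apply (4.1) and (5.2) to the cluster formed by $\bar p$, $p$ and the new point. This gives

$$z+d-\bar z=Z(y^+-\bar y)+O(\beta\delta^2)=O(\beta^2\delta^2),$$

which is the last assertion.

For existence, let $\|w\|\le\delta$, and add $\frac\ell2\|z+d-\bar z\|^2-w^Td$ to the objective of the QP. The result is strongly convex, so its minimizer $d(w)$ depends continuously on $w$. Put

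$$x(w)=z+d(w)-\bar z,\qquad T(w)=w-\ell x(w).$$

The optimality conditions say that there is $\lambda^+\in\Lambda(c(z)+A(z)^Td(w))$ with

$$y+\tilde Wd(w)-A(z)(\lambda^+-\lambda)=T(w).\tag{5.3}$$

In particular, a zero of $T$ gives a stationary point of the QP. By (3.1),

$$(\lambda^+-\lambda)^TA(z)^Td(w)\le(\lambda^+-\lambda)^Tu=O(\delta^2).\tag{5.4}$$

Multiply (5.3) by $d(w)$, and use (5.4) and $\tilde W+\ell I\succeq I$. We obtain $\|d(w)\|^2\le O(\delta)\|d(w)\|+O(\delta^2)$, so $d(w)=O(\delta)$.

It follows that $z+d(w)\in\Omega$, and that $d(w)$ is an iteration from $(z,\lambda)$ with $e=T(w)+O(\delta^2)$ and $e'=0$. Call the new approximate point $p(w)$. The points $\bar p$, $p$, $p(w)$ and $p(-w)$ form a $C_0\delta$-cluster. By (4.1) and (5.2),

$$x(\pm w)=Z\,T(\pm w)+O(\beta^2\delta^2),\tag{5.5}$$

with the same matrix $Z$ for both signs.

Suppose that $T$ has no zero, and take $w$ and $t$ from Borsuk's theorem. Then $\|w\|=\delta$, and (5.5) gives

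$$w=(1-t)w-t(-w)=\ell\big[(1-t)x(w)-t\,x(-w)\big]=O(\beta^2\delta^2).$$

This contradicts $C_1\beta^2\delta\le\frac12$. So $T$ has a zero. At this zero, (5.5) gives $\|x(w)\|\le C_1\beta^2\delta^2\le\delta/2$, and hence $\|d(w)\|\le\delta$. □

### 5.3 The convergence theorem

**Theorem 5.1** *Let* **[A1]** *to* **[A3]** *hold, and define $\kappa$ by (1.3) with a sufficiently large absolute constant $a$. With probability at least $1-\epsilon$, the following statements hold simultaneously.*

*(a) Let $\pi\in(0,\infty]$. Consider any three consecutive iterations with iterates in $\Omega$ and $\|\lambda^{(j)}\|_\infty\le L$. If, for some $\delta>0$, their steps have length at most $\delta$ and their errors have norm at most $\delta^2$, then the third step has length at most $\kappa\delta^2$. Moreover, distinct stationary points in $\Omega$ with multipliers bounded by $L$ are more than $1/\kappa$ apart.*

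*(b) Let $\pi\le L$. Let $(z^{(0)},\lambda^{(0)})$ be any pair such that $\lambda^{(0)}\in\Lambda$, the unit ball about $z^{(0)}$ lies in $\Omega$, and*

$$\rho(z^{(0)},\lambda^{(0)})\le\kappa^{-5}.$$

*Then there is a stationary point $z^*$ with $\|z^{(0)}-z^*\|\le\kappa\,\rho(z^{(0)},\lambda^{(0)})$. At every iteration the QP has a stationary point of length at most $\kappa^{-2}$. For any choice of such steps and of their multipliers,*

$$\|z^{(k)}-z^*\|\le\kappa^{-2^{\lfloor k/2\rfloor}}\qquad(k\ge0).\tag{5.6}$$

*(c) If the point $z^*$ in (b) is a local minimizer of $F$, then the steps can be found by adding the trust region $\|d\|_\infty\le\kappa^{-2}/\sqrt n$ to the QP. Every stationary point of the resulting problem is a step allowed in (b).*

**Proof.** We work on the event of Proposition 4.1, and choose $a$ so that $\kappa\ge\max(\ell C_1\beta^2,4\sqrt n)$. Enlarging $a$ also lets us absorb factors of size $O(1)$ into $\kappa$.

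(a) The first assertion is trivial for $\delta>1$, and is Lemma 5.2 otherwise. Two stationary points at distance $\delta>0$ form a $\delta$-cluster with $y_j=0$. Thus (4.1) gives $\delta<\beta\delta^2$, and $\delta>1/\kappa$.

(b) Write $\rho=\rho(z^{(0)},\lambda^{(0)})$, and put

$$\bar z=z^{(0)},\qquad\bar\lambda=P_\Lambda\big(\lambda^{(0)}-c(\bar z)\big),\qquad\bar u=\bar\lambda-\lambda^{(0)}.$$

This is an approximate point with $\|\bar u\|\le\rho$ and $\|\bar y\|\le\ell\rho$.

Take any $\delta>0$ with $\ell\rho\le\delta^2\le\kappa^{-4}$. We apply Lemma 5.3 first with $p=\bar p$ and $\tilde\lambda=\lambda^{(0)}$, and then at each new iterate with $\tilde\lambda=\lambda$. By induction, steps of length at most $\delta$ always exist, and all iterates obtained from such steps satisfy

$$\|z^{(k)}-z^{(0)}\|\le C_1\beta^2\delta^2\le\kappa\delta^2/\ell .\tag{5.7}$$

Put $s_j=\sup_{k\ge2j}\|d^{(k)}\|$. Part (a) gives $s_{j+1}\le\kappa s_j^2$. Since $s_0\le\kappa^{-2}$, we obtain $\kappa s_j\le\kappa^{-2^j}$. Summing the steps shows that the iterates converge and satisfy (5.6). The multipliers are bounded, and $y^{(k)},u^{(k)}\to0$ by (5.1), so the limit is stationary.

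By (5.7), the limit lies within $\kappa^{-3}$ of $z^{(0)}$. By (a), there is only one stationary point so close. The limit $z^*$ is therefore independent of $\delta$ and of the choice of steps. Taking $\delta=\kappa^{-2}$ gives the statement about the iteration. Taking $\delta^2=\ell\rho$ in (5.7) gives the bound on $\|z^{(0)}-z^*\|$, the case $\rho=0$ being immediate.

(c) Put $\delta=\kappa^{-2}$ and $\Delta=\delta/\sqrt n$. Let $p$ and $\tilde W$ be as in Lemma 5.3 at the current iteration. By (5.7), $\|z-z^*\|\le2\kappa^{-3}$.

A stationary point of the trust-region problem satisfies

$$y+\tilde Wd-A(z)(\lambda^+-\lambda)=-\zeta,\qquad\zeta^Td=\Delta\|\zeta\|_1,$$

where $\zeta$ is the multiplier of the trust region. Multiply the first equation by $d$ and argue as in (5.4). This gives $\Delta\|\zeta\|_1=O(\delta^2)$, so $\zeta=O(\delta)$.

Form the cluster that consists of $p_0=(z^*,\lambda^*,0)$, the point $p$ and the new point, where $\lambda^*$ is a multiplier of $z^*$. By part 2 of Proposition 4.1 and (5.2),

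$$z+d-z^*=-Z\zeta+O(\beta^2\delta^2),\qquad Z\succeq0 .$$

Multiplying by $\zeta$, we find

$$\Delta\|\zeta\|_1\le\big(\|z-z^*\|+\kappa\delta^2\big)\|\zeta\|_1\le3\kappa^{-3}\|\zeta\|_1 .$$

Since $\Delta>3\kappa^{-3}$, this forces $\zeta=0$. □

The errors in part (a) may depend on $v$ and on the iterates in any way. The estimate therefore survives any perturbation of size $\delta^2$ of the constraint bounds. Such perturbations are the means by which the two QP solvers discussed in [12, §8] remove or create degeneracy.

## 6 Consequences

### 6.1 MPECs and plain SQP

The strongly stationary points of an MPEC are the KKT points of its NLP formulation [12, §4].

**Corollary 6.1** *Let an MPEC be written in the form (1.1)–(1.2), with or without slacks. Let* **[A1]** *to* **[A3]** *hold, with $\pi\le L$. With probability at least $1-\epsilon$, the following is true for every strongly stationary point $z^*$ that has an NLP multiplier $\lambda^*\in\Lambda$ and whose ball of radius two lies in $\Omega$.*

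*From every pair $(z^{(0)},\lambda^{(0)})$ within $\kappa^{-6}$ of $(z^*,\lambda^*)$, with $\lambda^{(0)}\in\Lambda$, the iteration of Theorem 5.1(b) is well defined and converges to $z^*$ at the rate (5.6).*

**Proof.** The residual is Lipschitz with constant $O(1)$, so Theorem 5.1(b) applies. The limit is $z^*$ by the separation in part (a). □

No MPEC constraint qualification, second order condition, strict complementarity, choice of basis or consistency of the linearizations is required.

For plain SQP there is no prior bound on the multipliers. The next result shows that their growth is the only obstacle to contraction.

**Corollary 6.2** *Let* **[A1]** *to* **[A3]** *hold, with $\pi=\infty$. With probability at least $1-\epsilon$, every sequence of exact iterations in $\Omega$ satisfies*

$$\|d^{(k+2)}\|\le\Big(\frac{4KM_k^2}{\sigma\epsilon}\Big)^a\max_{k\le j\le k+2}\|d^{(j)}\|^2,\qquad M_k=\max\Big(L,\max_{k\le j\le k+3}\|\lambda^{(j)}\|_\infty\Big).$$

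**Proof.** Apply Theorem 5.1(a) with $2^iL$ in place of $L$ and $2^{-i-1}\epsilon$ in place of $\epsilon$, for all $i\ge0$. For each $k$, use the least $i$ with $2^iL\ge M_k$. □

On this event, plain SQP can converge at a merely linear rate only if its multipliers grow at least like a fixed negative power of the step length. This agrees with the examples in [12, §7]. In two of them the multipliers diverge. In the remaining one, `ralph2`, convergence is linear with bounded multipliers, which Corollary 6.2 excludes for almost every $v$.

### 6.2 Iteration bounds from remote starting points

By a *first order step* we mean the solution of the elastic QP with $W$ replaced by $\ell I$. The problem is called *convex* if $f$ is convex, $c_{\mathcal I}$ is concave and $c_{\mathcal E}$ is affine.

**Corollary 6.3** *Let* **[A1]** *to* **[A3]** *hold, with $\pi\le L$. With probability at least $1-\epsilon$, the following statements hold for every $b\ge1$ and every $\hat z$ such that the unit neighbourhood of $\{F\le F(\hat z)\}$ lies in $\Omega$.*

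1. *At most $\kappa^{11}$ first order steps from $\hat z$, followed by $2\lceil\log_2b\rceil$ steps of Theorem 5.1(b), give a point within $2^{-b}$ of a stationary point.*
2. *If the problem is convex, the first phase can be replaced by $Cn^2\log\kappa$ steps of the ellipsoid method and one first order step, where $C$ is absolute. The QPs of the second phase are then convex, and any of their solutions may be used.*

**Proof.** A first order step has length at most one, because $\ell d=-\nabla_z\mathcal L(z,\lambda^+)$. Its objective, with the constant $f(z)-v^Tz$ restored, majorizes $F$ on $\Omega$ and is strongly convex with modulus $\ell$. Hence

$$F(z+d)\le F(z)-\tfrac\ell2\|d\|^2 .$$

As in Lemma 5.1, the new residual is $O(\|d\|)$. The function $F$ varies by at most $2L\ell$ on $\Omega$. The residual therefore falls below $\kappa^{-5}$ within $\kappa^{11}$ steps, and (5.6) proves part 1.

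In the convex case, the ellipsoid method on $\Omega$ finds a point with $F-\min F\le\kappa^{-11}$ in the stated number of steps [16, §3.2]. Take the better of this point and $\hat z$. The first order step from there has $\frac\ell2\|d\|^2\le\kappa^{-11}$, so the new residual is at most $\kappa^{-5}$.

The solution set of each later QP is convex and contains a step of length at most $\kappa^{-2}$. By (5.7), it contains no step of length exactly $\kappa^{-2}$. All its elements are therefore allowed in Theorem 5.1(b). □

In the convex case, the penalty function is thus minimized to $b$ bits with polynomially many evaluations and $2\log_2b$ convex QPs, up to an additive constant. The bound involves no condition number.

### 6.3 Data that are not polynomial

**Theorem 6.1** *Let $1<\gamma<2$. There is an integer $q=q(n,\gamma)$, and a number $\bar\delta>0$ depending only on $n,m,L,\sigma,\epsilon$ and $\gamma$, with the following property.*

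*Let $f$ and $c$ be $C^q$, and let* **[A2]** *hold for all derivatives of orders one to $q$. Let* **[A3]** *hold, with $\pi\le L$. Then the following is true with probability at least $1-\epsilon$, for every starting pair such that $\lambda^{(0)}\in\Lambda$, the unit ball about $z^{(0)}$ lies in $\Omega$, and $\rho(z^{(0)},\lambda^{(0)})\le\bar\delta^2/\ell$.*

*Every QP has a stationary point of length at most $\bar\delta$. Any sequence of such steps converges to a stationary point $z^*$, with*

$$\|z^{(k)}-z^*\|\le2^{-\gamma^{\lfloor k/2\rfloor}} .$$

**Proof.** In this proof the implied constants may depend on all the listed parameters. Put $\alpha=(2-\gamma)/4$, and choose $q\ge3$ with $4a_0(n+1)/(q-1)\le\alpha$. We claim that, with probability at least $1-\epsilon$, every $\delta$-cluster with $\delta\le1$ is $O(\delta^{-\alpha})$-regular.

It suffices to consider $\delta=2^{-j}$. Put $h=\delta^{2/(q-1)}\ge\delta$, and take an $h$-net of $\Omega$ with $O(h^{-n})$ points. Each $\delta$-cluster lies in the ball of radius $2h$ about a point of the net.

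On each such ball, replace $f$ and $c$ by their Taylor polynomials of degree $q-1$ at the centre. These satisfy **[A2]** on the ball, with a bound $O(1)$ in place of $L$. At points of $\Omega$ in the ball, values and gradients change by $O(\delta^2)$ and Hessians by $O(\delta)$. After adjusting $u_j$ by $O(\delta^2)$, the cluster becomes an $O(\delta)$-cluster of the polynomial problem. If that cluster is $\beta$-regular, then the original one is $O(\beta^2)$-regular, with the same $Z$.

Apply Proposition 4.1 to each polynomial problem, with failure probability a small constant times $h^{n+1}$. Summed over the net and over $j$, these probabilities total at most $\epsilon$. We obtain $\beta^2=O(h^{-2a_0(n+1)})=O(\delta^{-\alpha})$, which proves the claim.

Lemmas 5.2 and 5.3 each use regularity at one scale only. They therefore apply with $\beta=O(\delta^{-\alpha})$. Since $2-2\alpha>\gamma$, we have $C_1\beta^2\delta^2\le\min(\delta^\gamma,\delta/2)$ for all $\delta\le\bar\delta$, if $\bar\delta$ is small enough.

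The proof of Theorem 5.1(b) now gives existence of the steps, with $s_0\le\bar\delta$ and $s_{j+1}\le s_j^\gamma$. Summing the steps, and decreasing $\bar\delta$ if necessary, gives the stated rate. The limit is stationary as before. □

## 7 Discussion of assumptions

The examples of this section show which features of Theorem 5.1 are unavoidable.

| Feature | Section | What can happen |
|---|---|---|
| order $\sqrt2$ | 7.1 | the order is attained for all small $v$ |
| exponential dependence on $n$ | 7.2 | stationary points lie about $2^{-n/2}$ apart for almost all $v$ |
| bounded multipliers | 7.3 | linear convergence for all $v\ge0$ |
| random $v$ | 7.3 | linear convergence at $v=0$ |

### 7.1 The order cannot be improved

Let $z=(x,s)\in\mathbb R^2\times\mathbb R$ and $w=s-\frac12\|x\|^2$. Let $b_j$, with $j$ taken modulo $6$, be the consecutive vertices of a regular hexagon on the unit circle. Thus $b_{j+1}-b_j=b_{j+2}$. Consider

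$$\text{minimize}\quad s-v^Tz\qquad\text{subject to}\quad(1+b_j^Tx)\,w\ge0\qquad(j=0,\dots,5).\tag{7.1}$$

**Proposition 7.1** *For every sufficiently small $v$ and every $\pi\ge2$, there are starting pairs arbitrarily close to a primal–dual solution of (7.1) from which SQP with short steps converges with R-order exactly $\sqrt2$.*

**Proof.** The implied constants here are absolute. Plain SQP is invariant under affine changes of variables and positive scalings of the functions. A change of variables that preserves $w$ and translates $x$ reduces the problem to the case $v=0$, with slightly different vectors $b_j$. Fix a small $\eta>0$, and take $v$ so small that the $b_j$ move by at most $\eta$. The solution is now $z^*=0$.

Put $t=\|x\|$, $h=-w$ and $\hat b_j=b_j/(1+b_j^Tx)$. Suppose that only the multiplier $\lambda_k$ is nonzero, and put $\mu=\lambda_k(1+b_k^Tx)$. Suppose also that

$$\|x/t+b_{k+1}\|\le\tfrac1{10},\qquad t^2/\eta\le h\le\eta t,\qquad|\mu-1|\le2\sqrt h .\tag{7.2}$$

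Such pairs exist arbitrarily close to a solution; for example, take $h=t^{3/2}$ and $\mu=1$.

Let $p$ be the step in $x$, and let $\omega=\nabla w^Td$. The plain QP is

$$\text{minimize}\quad\omega+x^Tp+\tfrac\mu2\|p\|^2-\mu\omega\,\hat b_k^Tp\qquad\text{subject to}\quad\omega\ge h(1+\hat b_j^Tp)\quad\text{for all }j .$$

Its multipliers $\nu_j=\lambda_j^+(1+b_j^Tx)$ satisfy

$$\sum_j\nu_j=1-\mu\hat b_k^Tp,\qquad\mu p=-x+\mu\omega\hat b_k-h\sum_j\nu_j\hat b_j .$$

For a short step, the first equation shows that some constraint is active. Hence $\omega=O(h)$, and $p=-x+O(\eta t)$. By (7.2), the index $k+1$ is the unique maximizer of $\hat b_j^Tp$, so only that constraint is active.

With this active set, the equations reduce to a linear system for $p$ whose matrix is close to the identity. Its solution satisfies all the sign conditions. The short stationary point therefore exists and is unique. Its multiplier is close to one, so it is also an elastic step for $\pi\ge2$.

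By (7.2), $|\mu-1|t\le2\sqrt\eta\,h$. The equations then give

$$x^+=-h\big(b_{k+2}+O(\sqrt\eta)\big),$$

$$h^+=\tfrac12\|p\|^2-h\,\hat b_{k+1}^Tp=\tfrac12t^2\big(1+O(\sqrt\eta)\big),$$

$$\mu^+=(1-\mu\hat b_k^Tp)(1+\hat b_{k+1}^Tp),\qquad|\mu^+-1|\le t\big(1+O(\sqrt\eta)\big).$$

For small $\eta$, these estimates imply (7.2) with $k+1$ in place of $k$. By induction,

$$t^{(k+2)}=\tfrac12\big(t^{(k)}\big)^2\big(1+O(\sqrt\eta)\big)\qquad\text{for all }k .$$

Since $t\le\|z\|\le2t$, the R-order is exactly $\sqrt2$. □

The multiplier moves round the hexagon and never converges. An argument that requires the multipliers to settle could therefore not prove Theorem 5.1.

### 7.2 The radius can be exponentially small

Let $z=(x_1,\dots,x_{n-1},t)$, and consider the MPEC

$$\text{minimize}\quad\tfrac13t^3+t\sum_{j}2^{1-j}x_j-v^Tz\qquad\text{subject to}\quad0\le x_j\perp1-x_j\ge0 .$$

Here $D=3$, and $L$ can be taken proportional to $n$. For every $v\in[0,1]^n$ with $v_n>0$, there is a binary vector $x$ such that

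$$0<g:=v_n-\sum_j2^{1-j}x_j\le2^{2-n}.$$

Both points $(x,\pm\sqrt g)$ are KKT points of the formulation (1.2). Indeed, the partial derivatives of the objective with respect to $x_j$ are at most $2$ in absolute value. We can give the product constraint the multiplier $2$, and the active bounds then have multipliers in $[0,4]$.

The two primal–dual pairs differ by at most a constant times $2^{-n/2}$, and each is a fixed point of SQP when $\pi\ge4$. No radius in Corollary 6.1 can exceed this distance. Hence $\log\kappa$ must grow at least linearly with $n$.

### 7.3 The multiplier bound and the perturbation are needed

Consider minimizing $-(1+v)z$ subject to $-z^2\ge0$, with $v\ge0$. From $z>0$ and $\lambda\ge0$, plain SQP gives

$$z^+=z/2,\qquad\lambda^+=\frac{1+v}{2z}+\frac\lambda2 .$$

Convergence is linear for every such $v$, and the multipliers diverge. So Theorem 5.1(a) fails without the bound on the multipliers.

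For $f(z)=z^4$, with no active constraint and $v=0$, SQP gives $z^+=\frac23z$. So the theorem cannot hold for every $v$.

## 8 Conclusions and future work

After a random linear perturbation of the objective, elastic SQP has, with high probability, a radius of superlinear convergence that is uniform over all polynomial constraint systems of given size and with given upper bounds. The same is true, with any order below $\sqrt2$, for sufficiently smooth data. Exact and near degeneracy are covered by one argument, which never has to distinguish between them. For MPECs, the remaining requirement at the solution is strong stationarity, with a multiplier bounded by the penalty parameter.

Three questions are left open. The exponent in (1.3) comes from general quantifier elimination and is far from the lower bound of Section 7.2; for convex problems, the radius might even be inversely polynomial. The smoothness needed in Theorem 6.1 grows with $n$, and we do not know whether this is necessary. Finally, the first phase of Corollary 6.3 is crude, and it would be useful to have comparable bounds for the filter and trust-region strategies used in practice.
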